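# LIMITING SPECTRAL DISTRIBUTION OF A SYMMETRIZED AUTO-CROSS COVARIANCE MATRIX WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf M_\tau=\sum_{k=1}^T(\gamma_k\gamma_{k+\tau}^*+\gamma_{k+\tau}\gamma_k^*)$, where the $\gamma_k$ are independent $N$-dimensional vectors, $N/T\to c\in(0,\infty)$, and the lag $1\le\tau\le T$ may vary with $N$. For identically distributed vectors, we determine the asymptotic spectral distribution of $\mathbf M_\tau$ under the single condition that $\|\gamma_1\|$ is bounded in probability. The components may be arbitrarily dependent and need not have any moments. Unequal distributions are also allowed when the truncated second moment matrices have norm $O(1/T)$, so the result contains the theorem of Jin, Wang, Bai, Nair and Harding. The answer is given by a uniquely solvable equation that couples a randomly weighted covariance matrix with random continued fractions. For iid components with regularly varying tails of index $-\alpha$, $0<\alpha<2$, and convergent $\tau/T$, we obtain limit laws with tails of order $x^{-\alpha}\log x$. For $\alpha=1$ and $\tau=o(T)$, the equation reduces to two explicit scalar equations.

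*Keywords and phrases:* Auto-cross covariance, continued fraction, heavy tails, limiting spectral distribution, Stieltjes transform.

## 1. Introduction

Eigenvalues of lagged covariance matrices are used to detect serial structure in large panels of time series. To interpret them, one needs to know the spectrum that noise alone produces.

For an $N\times N$ Hermitian matrix $\mathbf A$, the empirical spectral distribution $F^{\mathbf A}$ gives mass $1/N$ to each eigenvalue. A weak limit of such distributions is a limiting spectral distribution (LSD). The Stieltjes transform of a distribution $F$ is $m_F(z)=\int(x-z)^{-1}dF(x)$, $\Im z>0$. By analyticity, its values at $z=iv$, $v>0$, suffice to identify $F$ and to prove weak convergence.

The LSD of the sample covariance matrix is due to Marčenko and Pastur (1967). Bai and Zhou (2008) and Yaskov (2016) allowed dependent components through concentration of quadratic forms. Infinite variance was treated by Belinschi, Dembo and Guionnet (2009), following work of Ben Arous and Guionnet (2008) on Wigner matrices.

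For the symmetrized auto-cross covariance matrix at a fixed positive lag, Jin et al. (2014) found the LSD for independent standardized components with $2+\delta$ moments. They noted that their proof covers $\tau=o(T)$, and conjectured that the limit depends on $d$ when $\tau/T\to d>0$. Bai and Wang (2015) reduced the moment assumption to Lindeberg's condition, and Wang et al. (2015) located the extreme eigenvalues. Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) obtained LSDs for linear processes. All these results on lagged matrices start from independent components of finite variance. For heavy-tailed data, Davis et al. (2016) studied the largest eigenvalues of related matrices.

The closest general results are those of Male (2017), on polynomials in heavy Wigner and deterministic matrices, and of Au et al. (2021), on freeness over the diagonal for permutation invariant matrices. They describe limits through moments, under boundedness or growth assumptions. The equation below is in the spirit of freeness over the diagonal, although our proofs do not use that theory.

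### 1.1. Motivation and Main Result

In a dynamic factor model $\mathbf R_t=\sum_j\boldsymbol\Lambda_j\mathbf F_{t-j}+\mathbf e_t$ with boundedly many factors and lags, the factors change a lagged covariance matrix by a matrix of bounded rank. Its LSD is therefore that of the noise. Financial noise often has heavy tails and dependent components, and we wish to find the LSD for such noise. We absorb the normalization into the vectors and write

$$\mathbf M_\tau=\sum_{k=1}^T(\gamma_k\gamma_{k+\tau}^*+\gamma_{k+\tau}\gamma_k^*),\qquad n=T+\tau .$$

The classical choice is $\gamma_k=\mathbf e_k/\sqrt{2T}$. A lag $\tau>T$ gives the same matrix as $\tau=T$ after relabeling.

Put $\chi(u)=u/(1+u)$. For nonnegative numbers, define continued fractions by

$$[\ ]=0,\qquad [q_1,\dots,q_\ell]=\frac{q_1}{1+q_1[q_2,\dots,q_\ell]} .$$

Given laws $\mu_1,\dots,\mu_n$ on $[0,\infty)$, take independent $q_k\sim\mu_k$, and let $\rho_k$ be the law of

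$$\kappa_k=[q_{k-\tau},q_{k-2\tau},\dots]+[q_{k+\tau},q_{k+2\tau},\dots].\tag{1.1}$$

Each fraction stops when its indices leave $\{1,\dots,n\}$. Let

$$\mathbf S=\sum_{k=1}^n\sum_{j=1}^{P_k}\kappa_{kj}\gamma_{kj}\gamma_{kj}^*,\tag{1.2}$$

where $P_k$ is Poisson with mean one, $\kappa_{kj}\sim\rho_k$, $\gamma_{kj}$ is a copy of $\gamma_k$, and all these variables are independent. For $v>0$, consider the system

$$\mu_k=\text{law of }\gamma_k^*(v\mathbf I+\mathbf S)^{-1}\gamma_k,\qquad k=1,\dots,n,\tag{1.3}$$

in which $\gamma_k$ is independent of $\mathbf S$.

**Theorem 1.1.** *Assume:*

(a) *$N/T\to c\in(0,\infty)$ and $1\le\tau=\tau_N\le T$.*

(b) *For each $N$, the vectors $\gamma_1,\dots,\gamma_n\in\mathbb C^N$ are independent, and*
$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1n\sum_k \mathrm P(\|\gamma_k\|>L)=0 .$$

(c) *Either the $\gamma_k$ are identically distributed, or $\max_k\|\mathrm E\gamma_k\gamma_k^*I(\|\gamma_k\|\le L)\|=O(1/n)$ for every $L$.*

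*Then (1.3) has exactly one solution for each $N$ and $v>0$. For this solution put $g_N(v)=N^{-1}\mathrm E\operatorname{tr}(v\mathbf I+\mathbf S)^{-1}$. It satisfies*

$$1-vg_N(v)=\frac1N\sum_{k=1}^n\mathrm E\chi(\kappa_kq_k).\tag{1.4}$$

*There is a symmetric probability distribution $F_N$ with $m_{F_N}(iv)=ig_N(v)$ for all $v>0$. The sequence $\{F_N\}$ is tight, and the Lévy distance between $F^{\mathbf M_\tau}$ and $F_N$ tends to zero almost surely.*

For iid components the system has a limit. When $\tau/T\to d\in(0,1]$, let $U$ be uniform on $(0,1+d)$, and put $\ell=\lfloor U/d\rfloor$ and $\ell'=\lfloor(1+d-U)/d\rfloor$. When $d=0$, put $\ell=\ell'=\infty$. For a random variable $q\ge0$, define

$$\kappa=[q_1,\dots,q_\ell]+[q_1',\dots,q_{\ell'}'],\tag{1.5}$$

where $q,q_j,q'_j$ are iid and independent of $U$. The infinite fractions converge by Lemma B.4.

**Theorem 1.2.** *Assume:*

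(a) *$N/T\to c\in(0,\infty)$, $1\le \tau\le T$ and $\tau/T\to d$.*

(b) *All components of $\gamma_1,\dots,\gamma_n$ are iid copies of $\xi=\xi_N$, and $N|\mathrm E\xi I(|\xi|\le1)|^2\to0$.*

(c) *$N\,\mathrm E(1-e^{-t|\xi|^2})\to\Psi(t)<\infty$ for all $t\ge0$, where $\Psi(0+)=0$ and $\Psi\not\equiv0$. Equivalently, $\|\gamma_1\|^2$ converges in law to a limit other than $\delta_0$.*

*Then $F^{\mathbf M_\tau}$ converges weakly, almost surely, to a symmetric distribution $F$ with $m_F(iv)=i\,\mathrm Er$. The law of $r$ is the unique law on $(0,1/v]$ such that, with $\kappa$ as in (1.5) and for all $t>0$,*

$$\mathrm Ee^{-tq}=e^{-\mathrm E\Psi(tr)},\qquad
\mathrm Ee^{-t/r}=\exp\Big\{-tv-\frac{1+d}{c}\,\mathrm E\Psi\Big(\frac{t\kappa}{1+\kappa q}\Big)\Big\}.\tag{1.6}$$

**Corollary 1.1.** *Assume (a) of Theorem 1.2. Let the components of the $\mathbf e_k$ be iid copies of a fixed variable $\varepsilon$, where $\mathrm P(|\varepsilon|>x)$ is regularly varying of index $-\alpha$, $0<\alpha<2$. Take $\gamma_k=\mathbf e_k/\sqrt{b_N}$, where $N\mathrm E(1-e^{-|\varepsilon|^2/b_N})=1$. Let $\zeta>0$ have Laplace transform $\exp(-t^{\alpha/2})$, and let $\psi(x)=(1+d)\mathrm E\chi(\kappa q)$, computed with $q=x\zeta$. Then the LSD $F$ exists almost surely and has the following properties.*

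(i) *$m_F(iv)=i\,\mathrm E(v+u\zeta)^{-1}$, where $(u,x)$ is the unique positive solution of*
$$x^{\alpha/2}=\mathrm E(v+u\zeta)^{-\alpha/2},\qquad c\,\mathrm E\frac{u\zeta}{v+u\zeta}=\psi(x).$$

(ii) *As $s\to\infty$,*
$$1-F(s)\sim\frac{\alpha}{c\,\Gamma(1-\alpha/2)^2}\,s^{-\alpha}\log s .$$

(iii) *If $\alpha=1$ and $d=0$, then $\zeta$ has the law of $1/(2G^2)$ with $G$ standard normal, and*
$$\psi(x)=\int_0^\infty\frac{xe^{-t}}{x+t}\,dt .$$

**Remark 1.1.** The settings of Jin et al. (2014) and Bai and Wang (2015) satisfy the second alternative in Theorem 1.1(c). Split the entries at $\eta\sqrt T$ and center both parts. By Lindeberg's condition, the large parts contribute $o(1)$ to the quadratic forms in (1.3), on average over $k$. The small parts give conditional variance $O(\eta^2)$. The normalized trace concentrates by (3.1) below.

Hence, outside a set of $o(n)$ indices, $q_k$ is close in probability to the constant $q=cg_N/2$. If $\tau=o(T)$, constant weights give $1+\kappa q=\sqrt{1+4q^2}$, and (1.4) becomes in the limit
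$$c(1-vg)=1-(1+c^2g^2)^{-1/2}.$$
With $z=iv$ and $m=ig$, this gives their equation $(1-c^2m^2)(c+czm-1)^2=1$.

**Remark 1.2.** In the same setting, let $\tau/T\to d$. With constant weights, the sum in (1.4) equals $\operatorname{tr}\chi(q^2\mathbf B^2)$ by Lemma B.1. Here $\mathbf B$ is the adjacency matrix with edges $\{k,k+\tau\}$. Since $\operatorname{tr}\mathbf B^2=2T$ and $\operatorname{tr}\mathbf B^4=6T-4\tau$, expansion at $v=\infty$ shows that the LSD has fourth moment $c^2/2+c^3(3-2d)/8$. Thus it depends on $d$, as conjectured. This finite variance case is also accessible by the method of Bai and Wang (2015).

**Remark 1.3.** At lag zero, the heavy-tailed LSD has a tail of order $s^{-\alpha/2}$ (Belinschi, Dembo and Guionnet, 2009). A positive lag thus doubles the exponent and adds a logarithm. Our theorems require independence in time, so they do not contain the results on linear processes cited above.

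The proofs use several known ideas. These are Lindeberg replacement (see Chatterjee, 2006), the matching recursion of Heilmann and Lieb (1972), and distributional equations for resolvents, as in Bordenave, Caputo and Chafaï (2011). Our uniqueness arguments adapt the combination of monotonicity and mass balance used by Salez (2013). Corollary 1.1(iii) rests on an identity of Letac and Seshadri (1983).

Section 2 reduces Theorem 1.1 to a bounded case. Section 3 proves that case and derives the other results. Appendix A justifies the reduction, and Appendix B contains the lemmas.

## 2. Truncation, Projection and Segmentation

The edges $\{k,k+\tau\}$ form a disjoint union of paths. More generally, a *model* $\mathcal M$ consists of a graph on $\{1,\dots,n\}$ whose components are paths or single vertices, together with independent random vectors $\gamma_k$ in a finite-dimensional space. Its matrix is $\mathbf M=\sum_{k,l}B_{kl}\gamma_k\gamma_l^*$, where $\mathbf B$ is the adjacency matrix.

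The system (1.1)–(1.3) makes sense for any model, with the two fractions running away from $k$ along its path. It has a unique solution by Lemma B.2. Replacing $\gamma_k$ by $\gamma_k/\sqrt v$, we may take $v=1$. Define

$$\varphi(\mathcal M)=\frac1n\mathrm E\operatorname{tr}\big(\mathbf I-(\mathbf I+i\mathbf M)^{-1}\big),\qquad
\hat\varphi(\mathcal M)=\frac1n\sum_k\mathrm E\chi(\kappa_kq_k).$$

For $L\ge1$, call the model *$L$-regular* if every path has at most $L$ vertices and

$$\|\gamma_k\|^2\le L,\qquad \mathrm E\gamma_k\gamma_k^*\le (L/n)\mathbf I\qquad\text{for all }k.\tag{2.1}$$

**Proposition 2.1.** *For each $L$ there is a sequence $\epsilon_L(n)\to0$ such that $|\varphi(\mathcal M)-\hat\varphi(\mathcal M)|\le\epsilon_L(n)$ for every $L$-regular model with $n$ vertices, in any dimension.*

Appendix A deduces Theorem 1.1 from this proposition by truncating the vectors, projecting out a small fraction of the directions, and cutting the paths.

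## 3. Derivation of the LSD of $\mathbf M_\tau$

### 3.1. Notation

Write $\Re\mathbf A=(\mathbf A+\mathbf A^*)/2$, and let $\|\cdot\|_1$ be the trace norm. Let $d_W$ be the Wasserstein distance of order one, and let $\mathbb D=\{q\in\mathbb C:|q|^2\le L\,\Re q\}$ be the disk with diameter $[0,L]$. Inequalities between laws refer to the stochastic order, whose lattice operations are $\wedge$ and $\vee$. Put $\langle\rho,\mu\rangle=\iint\chi(\kappa q)\rho(d\kappa)\mu(dq)$.

For a Poisson process $\mathcal P$ with intensity $\lambda$, we use the Mecke formula and the Poincaré inequality (Last and Penrose, 2017). For $f\ge0$ and square integrable $\Phi$, they state that

$$\begin{aligned}
\mathrm E\sum_{x\in\mathcal P}f(x,\mathcal P-\delta_x)&=\int\mathrm Ef(x,\mathcal P)\,\lambda(dx),\\
\operatorname{Var}\Phi(\mathcal P)&\le\int\mathrm E|\Phi(\mathcal P+\delta_x)-\Phi(\mathcal P)|^2\lambda(dx).
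\end{aligned}\tag{3.1}$$

### 3.2. Derivation of Proposition 2.1

In this subsection, constants depend only on $L$, and $o(1)$ is uniform over $L$-regular models. Number the paths $b=1,\dots,\beta$. Let $\mathbf X_b$ have the vectors of path $b$ as columns, let $\mathbf B_b$ be its adjacency matrix, and put $\mathbf Y_b=i\mathbf X_b\mathbf B_b\mathbf X_b^*$.

First multiply the vectors by independent uniform signs, one path at a time. The main term in (B.4) is unchanged by signs. Each step therefore changes $\mathrm E\operatorname{tr}(\mathbf I+i\mathbf M)^{-1}$ by $O(n^{-1/2})$, and $\varphi$ changes by $O(n^{-1/2})$ in total. The system (1.3) does not change. We may thus assume that each $\gamma_k$ has a symmetric law.

Let $(\mu_k)$ solve (1.3). Then $\mu_k$ is supported on $[0,L]$ and $\rho_k$ on $[0,2L]$. Let $\mathbf S_b$ be the part of (1.2) belonging to path $b$, taken independent of all the $\mathbf Y$'s. Define

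$$\mathbf R^{(b)}=\Big(\mathbf I+\sum_{a\le b}\mathbf Y_a+\sum_{a>b}\mathbf S_a\Big)^{-1},\qquad 0\le b\le\beta .$$

For a fixed matrix $\mathbf R$, let $\mu_k[\mathbf R]$ be the law of $y^*\mathbf Ry$, where $y$ is a fresh copy of $\gamma_k$. Put

$$\Delta_b=\max_k d_W\big(\mathrm E\mu_k[\mathbf R^{(b)}],\mu_k\big).$$

Equation (1.3) says that $\Delta_0=0$. We show that $\max_b\Delta_b=o(1)$.

*Concentration.* The singular value decomposition and (2.1) give $\mathrm E|y^*\mathbf Ay|\le(L/n)\|\mathbf A\|_1$. Omitting a summand of rank $p$ changes a resolvent by at most $2p$ in trace norm. Hence, for 1-Lipschitz $f$, it changes $\int f\,d\mu_k[\mathbf R^{(b)}]$ by at most $2Lp/n$.

The ranks have bounded second moments, so the Efron–Stein inequality bounds the variance of this integral by $C/n$. All these laws are supported on $\mathbb D$, and the 1-Lipschitz functions on $\mathbb D$ that vanish at zero form a totally bounded set. Consequently, if $\mathbf R_0$ is $\mathbf R^{(b)}$ with any one summand omitted,

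$$\max_k\mathrm E\,d_W(\mu_k[\mathbf R_0],\mu_k)\le\Delta_b+o(1).\tag{3.2}$$

*One replacement.* Omitting the $b$th summand from $\mathbf R^{(b-1)}$ or from $\mathbf R^{(b)}$ gives the same matrix $\mathbf R_0$. Condition on it. Let $x_1,\dots,x_p$ be the vectors of path $b$, and let $y$ be a fresh copy of any $\gamma_k$. Put

$$z=y^*\mathbf R_0y,\qquad q_j=x_j^*\mathbf R_0x_j,\qquad u_j=(y^*\mathbf R_0x_j)(x_j^*\mathbf R_0y).$$

Let $f:\mathbb C\to\mathbb R$ satisfy $|\nabla f|\le1$ and $\|\nabla^2f\|\le1/\eta$, where $\eta\le1$. Lemma B.3 with $\mathbf A=i\mathbf B_b$ gives

$$\mathrm E\{f(y^*\mathbf R^{(b)}y)-f(z)\}=\sum_{j=1}^p\mathrm E\{f(z-u_jk_j(q_1,\dots,q_p))-f(z)\}+O(\eta^{-1}n^{-3/2}).\tag{3.3}$$

Next condition on the Poisson numbers and the weights in $\mathbf S_b$, and apply that lemma with $\mathbf A$ the diagonal matrix of weights. The Poisson numbers have mean one and finite moments of all orders. Averaging gives

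$$\mathrm E\{f(y^*\mathbf R^{(b-1)}y)-f(z)\}=\sum_{j=1}^p\mathrm E\Big\{f\Big(z-\frac{u_j\kappa_j}{1+\kappa_jq_j}\Big)-f(z)\Big\}+O(\eta^{-1}n^{-3/2}),\tag{3.4}$$

where $\kappa_j\sim\rho_j$ is independent of $(x_j,y)$.

By Lemma B.1, we can realize $\kappa_j/(1+\kappa_jq_j)$ as $k_j(\hat q_1,\dots,q_j,\dots,\hat q_p)$, with independent $\hat q_l\sim\mu_l$ for $l\ne j$. In the $j$th term of (3.3), the $q_l$ with $l\neq j$ are independent of each other and of $(x_j,y)$, and have laws $\mu_l[\mathbf R_0]$. Couple each of them optimally with $\hat q_l$.

The function $k_j$ is Lipschitz and $\mathrm E|u_j|\le L^2/n$. The two sums therefore differ by at most $Cn^{-1}\sum_{l\le p}d_W(\mu_l[\mathbf R_0],\mu_l)$. Averaging over $\mathbf R_0$ and using (3.2),

$$\big|\mathrm Ef(y^*\mathbf R^{(b)}y)-\mathrm Ef(y^*\mathbf R^{(b-1)}y)\big|\le\frac Cn\big(\Delta_{b-1}+o(1)\big)+\frac{C}{\eta n^{3/2}} .$$

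*Summation.* By mollification, every 1-Lipschitz function is uniformly within $C\eta$ of such an $f$. Take $\eta=n^{-1/4}$ and sum over the replacements to obtain

$$\Delta_b\le o(1)+\frac Cn\sum_{a<b}\Delta_a .$$

Since $\beta\le n$, Gronwall's inequality gives $\max_b\Delta_b=o(1)$.

Finally, $n\varphi=\sum_b\mathrm E\operatorname{tr}(\mathbf R^{(\beta)}\mathbf Y_b)$. Apply (B.3) to each term. By (3.2), replacing the arguments of the Lipschitz functions $q_jk_j$ by independent variables with laws $\mu_l$ costs $o(n)$ in total. After this replacement $q_jk_j=\chi(\kappa_jq_j)$, so $\varphi=\hat\varphi+o(1)$. ∎

### 3.3. Derivation of Theorem 1.2

Theorem 1.1 applies. Replacing $\Psi(t)$ by $\Psi(t/v)$ and $r$ by $vr$, take $v=1$. Put $\theta=(1+d)/c$. As a limit of Laplace exponents, $\Psi$ has the form

$$\Psi(t)=b_0t+\int_{(0,\infty)}(1-e^{-tx})\Pi(dx).$$

It is concave and strictly increasing. Put $\sigma(dx)=b_0\delta_0(dx)+x\Pi(dx)$.

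Suppose that $h\ge0$, $\mathrm E\Psi(h)<\infty$ and $\vartheta>0$. A variable $V$ with $\mathrm Ee^{-tV}=e^{-\vartheta\mathrm E\Psi(th)}$ can be written as $V=\vartheta\,\mathrm E(b_0h)+\sum_ix_ih_i$. Here $(x_i)$ is Poisson with intensity $\vartheta\Pi$, and the $h_i$ are iid copies of $h$. Thus $V$ is stochastically increasing in $h$. For $a\ge0$, the Mecke formula gives

$$\mathrm E\chi(aV)=\vartheta\int\mathrm E\frac{ah}{1+aV+axh}\,\sigma(dx),\tag{3.5}$$

with $h$ independent of $V$.

For a law $\nu$ of $r$ on $[0,1]$, let $\mathcal Q\nu$ be the law of $q$ given by the first equation in (1.6). Concavity gives $\mathrm P(1/q\ge t)\le e\,\mathrm Ee^{-tq}\le e^{1-\Psi(t)\mathrm Er}$. Hence

$$\mathrm P\big(\Psi(1/q)>x\big)\le e^{1-x\mathrm Er},\qquad
\Psi\Big(\frac{t\kappa}{1+\kappa q}\Big)\le\max(1,t)\,\Psi(1/q).\tag{3.6}$$

In particular, the second exponent in (1.6) is finite whenever $\mathrm Er>0$. Let $\mathcal R(\rho,\mu)$ be the law of $r$ that this second equation defines for independent $\kappa\sim\rho$ and $q\sim\mu$. The map $\mathcal Q$ is increasing, while $\mathcal R$ is decreasing in $\rho$ and increasing in $\mu$.

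*Limit points solve (1.6).* All the $\mu_k$ now coincide. We have $\mathbf S=\mathbf X\mathbf D\mathbf X^*$, where $\mathbf X$ has a Poisson$(n)$ number of iid columns and $\mathbf D$ is diagonal with iid entries of law $n^{-1}\sum\rho_k$. Put $\mathbf R=(\mathbf I+\mathbf S)^{-1}$. For an integer $H$, define $\mathbf D_H$ and $\mathbf R_H$ by replacing every weight $\kappa$ by $\min(\kappa,H)$.

Every subsequence has a further subsequence along which $\mu_1\to\mu$, the law of $R_{11}$ tends to some $\nu$, and the law of $(\mathbf R_H)_{11}$ tends to some $\nu_H$ for every $H$. By Lemma B.4, the law of the weights tends to the law $\rho$ of (1.5) with $q\sim\mu$. The mean of $\nu$ is $\lim\int(1+x^2)^{-1}dF_N$, which is positive by tightness. Moreover, $\mathbf R_H\ge\mathbf R$ and

$$\mathrm E(\mathbf R_H-\mathbf R)_{11}\le N^{-1}\mathrm E\operatorname{rank}(\mathbf D-\mathbf D_H).$$

Thus $\nu_H\ge\nu$, and $\nu_H\to\nu$ as $H\to\infty$.

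Adding a column changes $\mathbf R$ or $\mathbf R_H$ by at most one in trace norm. By (3.1) and exchangeability of the rows, the empirical laws of their diagonals converge in probability to $\nu$ and $\nu_H$. Lemma B.5 and (1.3) now give $\mu=\mathcal Q\nu$.

Let $\mathbf x$ be the first row of $\mathbf X$ and $\mathbf X'$ the remaining rows. The Schur complement formula gives

$$\frac1{(\mathbf R_H)_{11}}=1+\mathbf x\mathbf A\mathbf x^*,\qquad
\mathbf A=\mathbf D_H^{1/2}\big(\mathbf I+\mathbf D_H^{1/2}\mathbf X'^*\mathbf X'\mathbf D_H^{1/2}\big)^{-1}\mathbf D_H^{1/2}.$$

Here $0\le\mathbf A\le H\mathbf I$. If column $j$ has truncated weight $\kappa$, then $A_{jj}=\kappa/(1+\kappa q')$. The number $q'$ is the quadratic form of the $j$th column of $\mathbf X'$ in the resolvent $(\mathbf I+\mathbf X'\mathbf D_H\mathbf X'^*)^{-1}$ with that column omitted.

The latter resolvent, with no column omitted, differs from a principal submatrix of $\mathbf R_H$ by a matrix of rank and norm at most one. So the empirical law of its diagonal also tends to $\nu_H$. The Mecke formula and Lemma B.5 give, for bounded Lipschitz $f$,

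$$\mathrm E\frac1N\sum_jf(A_{jj})\to\theta\,\mathrm Ef(h_H),\qquad h_H=\frac{\min(\kappa,H)}{1+\min(\kappa,H)\,q_H},$$

where $\kappa\sim\rho$ and $q_H\sim\mathcal Q\nu_H$ are independent.

Adding a column creates one diagonal entry of $\mathbf A$ and changes the old block by a matrix of rank at most one and norm at most $H$. By (3.1), the sum $N^{-1}\sum_jf(A_{jj})$ has variance $O(1/N)$. Since $\mathbf x$ is independent of $\mathbf A$ given the number of columns, Lemma B.5 yields

$$\int e^{-t/r}\nu_H(dr)=\exp\{-t-\theta\,\mathrm E\Psi(th_H)\}.$$

Let $H\to\infty$. Since $\nu_H\ge\nu$, (3.6) supplies uniform integrability, and we obtain the second equation in (1.6). Letting $t\downarrow0$ in that equation shows that $\nu\{0\}=0$.

*Uniqueness.* Let $\nu_1,\nu_2$ be two solutions. With $\Lambda$ as in Lemma B.4, set

$$\nu^-=\nu_1\wedge\nu_2,\quad\nu^+=\nu_1\vee\nu_2,\quad\mu^\pm=\mathcal Q\nu^\pm,\quad\rho^\pm=\Lambda(\mu^\pm,\mu^\mp),\quad\hat\nu^\pm=\mathcal R(\rho^\mp,\mu^\pm).$$

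Monotonicity gives $\hat\nu^-\le\nu^-\le\nu^+\le\hat\nu^+$. For independent $r\sim\nu$, $\kappa\sim\rho$ and $q\sim\mu$, define

$$J(\nu,\rho,\mu)=\int\mathrm E\frac{r\kappa}{1+\kappa q+xr\kappa}\,\sigma(dx),$$

which is increasing in $\nu$. Two applications of (3.5) give

$$\langle\rho,\mathcal Q\nu\rangle=J(\nu,\rho,\mathcal Q\nu),\qquad
\int(1-r)\,d\hat\nu=\theta J(\hat\nu,\rho,\mu)\quad\text{for }\hat\nu=\mathcal R(\rho,\mu).\tag{3.7}$$

Together with the balance identity in Lemma B.4, these imply

$$\int(1-r)\,d\hat\nu^-\le\theta\langle\rho^+,\mu^-\rangle=\theta\langle\rho^-,\mu^+\rangle\le\int(1-r)\,d\hat\nu^+ .$$

Since $\hat\nu^-\le\hat\nu^+$, the two laws coincide, and hence $\nu_1=\nu_2$.

Thus $g_N(v)\to\mathrm Er$ for every $v>0$. The tight sequence $F_N$ therefore converges, and Theorem 1.1 completes the proof. ∎

### 3.4. Derivation of Corollary 1.1

Put $a=\alpha/2$. By Karamata's theorem, $\mathrm E(1-e^{-t|\varepsilon|^2})$ is regularly varying of index $a$ at zero. So Theorem 1.2(c) holds with $\Psi(t)=t^a$. For any fixed $A$,

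$$|\mathrm E\varepsilon I(|\varepsilon|\le s)|\le A+\big\{\mathrm P(|\varepsilon|>A)\,\mathrm E|\varepsilon|^2I(|\varepsilon|\le s)\big\}^{1/2}.$$

As $\mathrm E|\varepsilon|^2=\infty$, the square of the left side is $o(\mathrm E|\varepsilon|^2I(|\varepsilon|\le s))$. Since $N\mathrm E|\xi|^2I(|\xi|\le1)$ is bounded, Theorem 1.2(b) holds too.

(i) By (1.6), $q\overset d=x\zeta$ with $x^a=\mathrm Er^a$, and $1/r\overset d=v+u\zeta$ for some $u>0$. By (3.7), $c(1-v\mathrm Er)=\psi(x)$. These are the two stated equations.

By Lemmas B.1 and B.4, $\psi(x)$ is the limit of $T^{-1}\mathrm E\,x\partial_x\log Z(x\zeta_1,\dots,x\zeta_n)$, with iid $\zeta_j$. The polynomial $Z$ has nonnegative coefficients, so its logarithm is convex in $\log x$. Hence $\psi$ is nondecreasing. The first equation makes $x$ decreasing in $u$, while the left side of the second is strictly increasing in $u$. This proves uniqueness.

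(ii) In the random matching of Lemma B.1, an edge is present with probability $\chi(WW')$. Here $W,W'$ are the fractions that start at its endpoints and run away from it. Let the endpoints have weights $q_1,q_2$ and their outer neighbors have weights $q_0,q_3$, with a missing weight set to zero. Then $q_1/(1+q_0q_1)\le W\le q_1$, and similarly for $W'$. Therefore

$$\chi(q_1q_2)\{1-\chi(q_0q_1)-\chi(q_2q_3)\}\le\chi(WW')\le\chi(q_1q_2).$$

Since $\mathrm P(\zeta>s)\sim s^{-a}/\Gamma(1-a)$, we have $\mathrm E\chi(s\zeta)\le C\min(1,s^a)$. It follows that

$$\mathrm E\chi(q_0q_1)\chi(q_1q_2)\le C\,\mathrm E\min\{1,(x^2\zeta)^{2a}\}=O(x^\alpha).$$

There are $T$ edges, and each covers two vertices. Hence $\psi(x)=2\mathrm E\chi(x^2\zeta_1\zeta_2)+O(x^\alpha)$ as $x\to0$.

The standard tail formula for a product of two independent variables with Pareto-type tails gives

$$\mathrm P(\zeta_1\zeta_2>s)\sim a\,\Gamma(1-a)^{-2}s^{-a}\log s .$$

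So the main term of $\psi$ is regularly varying, of order $x^\alpha\log(1/x)$. As $v\to\infty$, we have $v\mathrm Er\to1$, and thus $xv\to1$. Consequently

$$c\int\chi(\lambda^2/v^2)\,dF(\lambda)=\psi(x)\sim2\,\mathrm E\chi(\zeta_1\zeta_2/v^2).$$

For $Y\ge0$, $0<a<1$ and slowly varying $l$, the relation $\mathrm P(Y>s)\sim s^{-a}l(s)$ is equivalent to $\mathrm E\chi(Y/s)\sim\frac{\pi a}{\sin\pi a}s^{-a}l(s)$. This follows from Theorems 1.7.2 and 1.7.4 of Bingham, Goldie and Teugels (1987). Thus $F\{|\lambda|>s\}\sim(2/c)\mathrm P(\zeta_1\zeta_2>s^2)$, and symmetry gives (ii).

(iii) Put $b=x/4$ and $\omega=\sqrt{1+t/b}$. Since $1/q\overset d=2G^2/x$, we have $\mathrm Ee^{-t/q}=\omega^{-1}$. Let $W$ have the inverse Gaussian density proportional to $w^{-3/2}e^{-b(w+1/w)}$. Then

$$\mathrm Ee^{-tW}=e^{-2b(\omega-1)},\qquad\mathrm Ee^{-t/W}=\omega^{-1}e^{-2b(\omega-1)}.$$

Hence $W\overset d=q/(1+qW)$, with $q$ and $W$ independent on the right. This is the identity of Letac and Seshadri (1983). Iterating it places a copy of $W$ between two consecutive convergents of $[q_1,q_2,\dots]$, so $W$ has the law of that fraction. With an independent copy $W'$,

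$$1-\psi(x)=\mathrm E\frac{q^{-1}}{q^{-1}+W+W'}=\int_0^\infty\frac{e^{-4b(\omega-1)}}{2b\,\omega^{3}}\,dt=\int_1^\infty\frac{e^{-x(\omega-1)}}{\omega^2}\,d\omega .$$

Integration by parts gives (iii). ∎

## APPENDIX A: JUSTIFICATION OF TRUNCATION, PROJECTION AND SEGMENTATION

Setting one vector to zero, or deleting one edge, changes $\mathbf M$ by a matrix of rank at most two. Projecting all vectors onto a subspace of codimension $j$ changes it by a matrix of rank at most $2j$. For two coupled models on $n$ vertices, the resolvent identity gives

$$|\varphi(\mathcal M)-\varphi(\mathcal M')|\le\frac2n\,\mathrm E\operatorname{rank}(\mathbf M-\mathbf M').\tag{A.1}$$

We need the same stability for $\hat\varphi$, uniformly in $N$. We obtain it by writing $\hat\varphi$ as a limit of values of $\varphi$.

For an integer $w$, let $\mathcal M^w$ consist of $w$ disjoint copies of the graph of $\mathcal M$. Each copy of vertex $k$ carries an independent copy of $\gamma_k\otimes\mathbf f$, where $\mathbf f$ is an independent, uniformly chosen coordinate vector of $\mathbb C^w$. We claim that, for every model,

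$$\lim_{w\to\infty}\varphi(\mathcal M^w)=\hat\varphi(\mathcal M).\tag{A.2}$$

Assign the law $\mu_k$ to every copy of $k$. The matrix (1.2) for $\mathcal M^w$ is block diagonal, and by Poisson thinning each block has the law of $\mathbf S$. So this assignment solves (1.3) for $\mathcal M^w$, and $\hat\varphi(\mathcal M^w)=\hat\varphi(\mathcal M)$.

If the vectors are bounded, the fixed model $\mathcal M$ is $L$-regular for some $L$. Every $\mathcal M^w$ is then $L$-regular with the same $L$, and (A.2) follows from Proposition 2.1.

In general, let $\mathcal M_H$ have the vectors $\gamma_kI(\|\gamma_k\|\le H)$. As $H\to\infty$, the solutions for $\mathcal M_H$ are tight, and each limit point solves the system for $\mathcal M$. By uniqueness, $\hat\varphi(\mathcal M_H)\to\hat\varphi(\mathcal M)$. By (A.1), $\varphi(\mathcal M_H^w)\to\varphi(\mathcal M^w)$ uniformly in $w$. This proves (A.2).

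Now let $\mathcal M$ be the model of Theorem 1.1, and fix $\delta>0$. We modify it in three steps.

1. Choose $H$ so that, for large $N$, the expected number of vectors with $\|\gamma_k\|>H$ is at most $\delta n$. Set these vectors to zero.
2. In the identically distributed case, the truncated second moment matrix has trace at most $H^2$. Project out its eigenvectors with eigenvalues above $H^2/(\delta n)$. There are at most $\delta n$ of them. Under the second alternative in (c), skip this step.
3. Cut every path after each $\lceil1/\delta\rceil$ vertices. This deletes at most $\delta n$ edges.

The resulting model $\mathcal M'$ is $L$-regular with $L$ independent of $N$. The same operations take $\mathcal M^w$ to $(\mathcal M')^w$, with an expected rank change of at most $6\delta nw$. By (A.1) and (A.2), both $\varphi$ and $\hat\varphi$ change by at most $12\delta$. Hence

$$|\varphi(\mathcal M)-\hat\varphi(\mathcal M)|\le24\delta+\epsilon_L(n).$$

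Equation (1.4) is (B.2) after rescaling. Since $(\mathbf M-iv\mathbf I)^{-1}=i(v\mathbf I+i\mathbf M)^{-1}$ and $\delta$ is arbitrary,

$$\mathrm Em_{F^{\mathbf M_\tau}}(iv)-ig_N(v)\to0\qquad\text{for every }v>0.\tag{A.3}$$

It remains to construct $F_N$ and remove the expectation. The variable $q_k$ is stochastically at most $\|\gamma_k\|^2/v$, and $\kappa_k$ is at most the sum of the neighboring $q$'s. Thus

$$0\le1-vg_N(v)\le\frac{2n}{Nv}+\frac3N\sum_k\mathrm P(\|\gamma_k\|^2>\sqrt v).\tag{A.4}$$

For fixed $N$, (A.2) says that the Stieltjes transforms of the mean spectral distributions of $\mathcal M^w$ converge at $iv$ to $ig_N(v)$. By (A.4), $vg_N(v)\to1$ as $v\to\infty$. These distributions therefore converge to a probability distribution $F_N$. It is symmetric because its transform is purely imaginary on the imaginary axis. Since $1-vg_N(v)\ge\frac12F_N\{|x|\ge v\}$, (A.4) and assumption (b) give tightness.

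Changing one $\gamma_k$ changes $m_{F^{\mathbf M_\tau}}(iv)$ by at most $4/(Nv)$. By McDiarmid's inequality and the Borel–Cantelli lemma, (A.3) holds almost surely without the expectation, for all rational $v>0$. On this event, along any subsequence on which $F_N$ converges, $F^{\mathbf M_\tau}$ has the same limit. By tightness, their Lévy distance tends to zero. This proves Theorem 1.1. ∎

## APPENDIX B: SOME TECHNICAL LEMMAS

For two families of laws $\mu=(\mu_j)$ and $\mu'=(\mu_j')$, let $\Lambda_k(\mu,\mu')$ be the law of $\kappa_k$ when the independent weights $q_j$ have law $\mu_j$ at odd distance from $k$ and law $\mu_j'$ at even distance. It is increasing in $\mu$ and decreasing in $\mu'$.

**Lemma B.1.** *Let $\mathbf B$ be the adjacency matrix of a union of paths, and put $Z(q)=\det(\mathbf I+i\mathbf B\operatorname{diag}q)$. If $q_l\ge0$ for $l\ne j$ and $\Re q_j\ge0$, then*

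$$\big[(\mathbf I+i\mathbf B\operatorname{diag}q)^{-1}i\mathbf B\big]_{jj}=\frac{\partial_jZ}{Z}=\frac{\kappa_j}{1+\kappa_jq_j}.$$

*Moreover,*

$$\sum_k\langle\Lambda_k(\mu,\mu'),\mu_k'\rangle=\sum_k\langle\Lambda_k(\mu',\mu),\mu_k\rangle.\tag{B.1}$$

**Proof.** Expansion of the determinant shows that $Z$ is the sum, over all matchings, of the product of the weights of the covered vertices. Let subscripts indicate deleted vertices. Then $Z=Z_j+q_j\sum_{l\sim j}q_lZ_{jl}$. The same recursion identifies $q_lZ_{jl}/Z_j$ with the fraction that starts at $l$ and runs away from $j$. Thus $Z=Z_j(1+\kappa_jq_j)$, and differentiation gives the first assertion.

For nonnegative weights, choose a matching with probability proportional to its term in $Z$. Then $\chi(\kappa_jq_j)$ is the probability that $j$ is covered. Color the paths alternately black and white. Every matching covers equally many vertices of each color, so these probabilities have the same sum over the two colors.

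Give the black vertices the laws $\mu'_j$ and the white ones the laws $\mu_j$, and take expectations. Exchanging the colors and adding the two identities gives (B.1). ∎

**Lemma B.2.** *For every model, (1.3) has exactly one solution.*

**Proof.** Take $v=1$. For an arbitrary family $\rho$, let $\mathbf S_\rho$ be the matrix (1.2), and let $\mathcal G_k\rho$ be the law on the right of (1.3). The map $\mathcal G_k$ is decreasing. The Mecke and Sherman–Morrison formulas give

$$\mathrm E\operatorname{tr}\big(\mathbf I-(\mathbf I+\mathbf S_\rho)^{-1}\big)=\sum_k\langle\rho_k,\mathcal G_k\rho\rangle.\tag{B.2}$$

The families with $\mu_k\le\operatorname{law}(\|\gamma_k\|^2)$ for all $k$ form a convex, weakly compact set. The map defined by (1.1)–(1.3) sends this set continuously into itself. The Schauder–Tychonoff theorem gives a solution.

Given two solutions, let $\mu_k^-$ and $\mu_k^+$ be their minimum and maximum, and put $\rho_k^\pm=\Lambda_k(\mu^\pm,\mu^\mp)$. Monotonicity gives

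$$\rho_k^-\le\rho_k^+,\qquad\mathcal G_k\rho^+\le\mu_k^-\le\mu_k^+\le\mathcal G_k\rho^- .$$

By (B.1),

$$\sum_k\langle\rho_k^+,\mathcal G_k\rho^+\rangle\le\sum_k\langle\rho_k^+,\mu_k^-\rangle=\sum_k\langle\rho_k^-,\mu_k^+\rangle\le\sum_k\langle\rho_k^-,\mathcal G_k\rho^-\rangle.$$

Couple the weights so that $\mathbf S_{\rho^+}\ge\mathbf S_{\rho^-}$. The matrix $(\mathbf I+\mathbf S_{\rho^-})^{-1}-(\mathbf I+\mathbf S_{\rho^+})^{-1}$ is then nonnegative definite. By (B.2) its expected trace is at most zero, so it vanishes almost surely. Hence $\mathcal G_k\rho^+=\mathcal G_k\rho^-$, and $\mu^-=\mu^+$. ∎

**Lemma B.3.** *Let $x_1,\dots,x_p,y$ be independent vectors satisfying (2.1), and put $\mathbf X=(x_1,\dots,x_p)$. Let $\mathbf Y,\mathbf A$ be deterministic, with $\Re\mathbf Y\ge0$, $\Re\mathbf A\ge0$ and $\|\mathbf A\|\le2L$. Put*

$$\mathbf R_0=(\mathbf I+\mathbf Y)^{-1},\qquad\mathbf R=(\mathbf I+\mathbf Y+\mathbf X\mathbf A\mathbf X^*)^{-1},\qquad k_j(q)=\big[(\mathbf I+\mathbf A\operatorname{diag}q)^{-1}\mathbf A\big]_{jj}.$$

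*Then $q_j=x_j^*\mathbf R_0x_j$ lies in $\mathbb D$, and $k_j$ is bounded and Lipschitz on $\mathbb D^p$. With $k_j=k_j(q_1,\dots,q_p)$,*

$$\mathrm E\operatorname{tr}(\mathbf R\mathbf X\mathbf A\mathbf X^*)=\sum_j\mathrm E\,q_jk_j+O(n^{-1/2}),\tag{B.3}$$

$$\mathrm E\operatorname{tr}(\mathbf R_0-\mathbf R)=\sum_j\mathrm E\,k_j\,x_j^*\mathbf R_0^2x_j+O(n^{-1/2}).\tag{B.4}$$

*If the $x_j$ have symmetric laws, and $f,\eta,z,u_j$ are as in Section 3.2, then*

$$\mathrm E\{f(y^*\mathbf Ry)-f(z)\}=\sum_j\mathrm E\{f(z-u_jk_j)-f(z)\}+O(\eta^{-1}n^{-3/2}).\tag{B.5}$$

*All constants are bounded by a polynomial in $p$ that depends only on $L$.*

**Proof.** For every $x$, we have $\Re\,x^*\mathbf R_0x\ge\|\mathbf R_0x\|^2$. Thus $\|\mathbf R_0\|\le1$ and $q_j\in\mathbb D$. Also, $\mathbf Q=\mathbf X^*\mathbf R_0\mathbf X$ satisfies $\Re\mathbf Q\ge\mathbf Q^*\mathbf Q/(pL)$, as does every diagonal matrix with entries in $\mathbb D$.

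For any $\mathbf Q$ with this property and $\mathbf u=(\mathbf I+\mathbf A\mathbf Q)\mathbf a$, we have $\Re(\mathbf Q\mathbf a)^*\mathbf u\ge\|\mathbf Q\mathbf a\|^2/(pL)$. Hence $\|\mathbf Q\mathbf a\|\le pL\|\mathbf u\|$ and $\|\mathbf a\|\le(1+2pL^2)\|\mathbf u\|$. So $\mathbf K(\mathbf Q)=(\mathbf I+\mathbf A\mathbf Q)^{-1}\mathbf A$ is bounded on this class. It is Lipschitz there because

$$\mathbf K(\mathbf Q)-\mathbf K(\mathbf Q')=\mathbf K(\mathbf Q)(\mathbf Q'-\mathbf Q)\mathbf K(\mathbf Q').$$

Write $\mathbf K=\mathbf K(\mathbf Q)$ and $\mathbf K^\circ=\mathbf K(\operatorname{diag}q)$. The resolvent identity gives

$$\mathbf R=\mathbf R_0-\mathbf R_0\mathbf X\mathbf K\mathbf X^*\mathbf R_0,\qquad\operatorname{tr}(\mathbf R\mathbf X\mathbf A\mathbf X^*)=\operatorname{tr}(\mathbf K\mathbf Q).$$

The off-diagonal entries of $\mathbf Q$ and of $\mathbf X^*\mathbf R_0^2\mathbf X$ have second moments at most $L^2/n$. Since $\|\mathbf K-\mathbf K^\circ\|\le C\sum_{k\ne l}|Q_{kl}|$, (B.3) and (B.4) follow.

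For (B.5), condition on $y$. Write $y^*\mathbf Ry=z-\sum_{i,j}a_iK_{ij}b_j$, where $a_i=y^*\mathbf R_0x_i$ and $b_j=x_j^*\mathbf R_0y$. These variables have second moments at most $L^2/n$. We make three approximations.

First, replace $\mathbf K$ by $\mathbf K^\circ$. If $k\ne l$, one of $k,l$ differs from $i$. Integrating that vector first gives $\mathrm E|a_i|^2|Q_{kl}|^2\le L^4/n^2$. By the Cauchy–Schwarz inequality, the replacement costs $O(n^{-3/2})$.

Second, remove $\sum_{i\ne j}a_iK^\circ_{ij}b_j$, whose second moment is $O(n^{-2})$. Independent sign changes of the $x_j$ preserve $\mathbf K^\circ$ and the $u_j$, and average this sum to zero. The linear term in Taylor's formula therefore vanishes, and the cost is $O(\eta^{-1}n^{-2})$.

Third, with $\delta_j=u_jk_j$,

$$\Big|f\Big(z-\sum_j\delta_j\Big)-f(z)-\sum_j\{f(z-\delta_j)-f(z)\}\Big|\le\eta^{-1}\sum_{i<j}|\delta_i||\delta_j| .$$

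The right side has mean $O(\eta^{-1}n^{-2})$, since the $k_j$ are bounded and the $u_j$ are independent given $y$. ∎

**Lemma B.4.** *Let $\tau/T\to d$, and let $\mu^N\to\mu$ and $\mu'^N\to\mu'$ be weakly convergent laws on $[0,\infty)$, regarded as families constant in $k$. Then $n^{-1}\sum_k\Lambda_k(\mu^N,\mu'^N)$ converges to the law $\Lambda(\mu,\mu')$ of (1.5), taken with law $\mu$ at odd indices and $\mu'$ at even indices. The infinite fractions converge almost surely, and*
$$\langle\Lambda(\mu,\mu'),\mu'\rangle=\langle\Lambda(\mu',\mu),\mu\rangle .$$

**Proof.** The fractions in (1.1) have lengths $\lfloor(k-1)/\tau\rfloor$ and $\lfloor(n-k)/\tau\rfloor$. For uniform $k$, these converge in law to $(\ell,\ell')$. Finite fractions are continuous, which settles the case $d>0$.

For $d=0$, every fraction of length greater than $j$ lies between its convergents of orders $j$ and $j+1$. If some weight vanishes, the fraction terminates. Otherwise it is a simple continued fraction with positive elements $1/q_j$. Such a fraction converges when $\sum1/q_j=\infty$ (Khinchin, 1964, Theorem 10), and this holds almost surely. Let $N\to\infty$ and then $j\to\infty$. The last identity is the limit of (B.1). ∎

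The final lemma is a version of an argument of Ben Arous and Guionnet (2008) and Benaych-Georges, Guionnet and Male (2014).

**Lemma B.5.** *Let $\xi$ satisfy (b) and (c) of Theorem 1.2. Let $0\le\mathbf A\le H\mathbf I$ be a random matrix, possibly of random order, with $H$ fixed. Suppose that $N^{-1}\sum_j\delta_{A_{jj}}$ converges weakly in probability to a deterministic finite measure $\lambda$. Given $\mathbf A$, let the components of $y$ be iid copies of $\xi$. Then, for $t>0$,*
$$\mathrm Ee^{-ty^*\mathbf Ay}\to\exp\Big\{-\int\Psi(th)\,\lambda(dh)\Big\}.$$

**Proof.** We may assume that the order of $\mathbf A$ is at most $CN$. We have $\limsup N\mathrm P(|\xi|>K)\le2\Psi(K^{-2})$, which tends to zero as $K\to\infty$. To show that the off-diagonal part is negligible, we may therefore truncate the components at a fixed level $K\ge1$.

The truncated components have mean $b$ with $N|b|^2\to0$, and variance $O(1/N)$. Let $\mathbf A^\circ$ be $\mathbf A$ with its diagonal removed, so that $\|\mathbf A^\circ\|\le H$. Split $y$ into its mean and its centered part. In $y^*\mathbf A^\circ y$, the constant term is $O(N|b|^2)$. The linear terms have second moment $O(|b|^2)$, and the centered quadratic term has second moment $O(1/N)$. Thus $y^*\mathbf A^\circ y\to0$ in probability.

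Put $\Psi_N(t)=N\mathrm E(1-e^{-t|\xi|^2})$. The diagonal part has conditional Laplace transform $\prod_j\{1-\Psi_N(tA_{jj})/N\}$. The monotone functions $\Psi_N$ converge to $\Psi$ uniformly on compact sets, which gives the stated limit. ∎
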